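\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of scale-free global regulated state synchronization
for discrete-time double-integrator agents with actuator saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of a theorem of Liu, Saberi and Stoorvogel:
their linear protocols, in which neighbors exchange protocol variables, make
saturated discrete-time double integrators track an unforced double integrator
from all initial conditions. The assumptions are unchanged. Every agent is
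reachable from the reference in a fixed directed graph, the two gains lie in an
explicit triangle, and the observer used for partial-state coupling is stable.
We split the network into scalar loops with summable perturbations, and settle
each loop by summing one linear identity against the saturated input. No
composite Lyapunov function, matrix inequality or invariance principle is
needed.
\end{abstract}

\section{Introduction}

Synchronization of a multi-agent system (MAS) asks that agents with only
relative information approach a common trajectory. The books
\cite{ren-cao,saberi-book} describe the subject and its applications.

When the actuators saturate, the results relevant here fall into three groups.
\begin{enumerate}
\item Semi-global synchronization, with initial states in a prescribed compact
set, is obtained by low-gain feedback in \cite{su-chen-lam-lin}.
\item Global consensus over undirected graphs is treated in \cite{yang-meng}
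for discrete-time agents that are neutrally stable or are double integrators.
Even for a single discrete-time double integrator, only some of the locally
stabilizing gains are globally stabilizing \cite{yang-stoorvogel-saberi}.
\item \emph{Scale-free} protocols are designed without knowing the graph or the
number of agents. Global results of this kind appear in \cite{lnss-continuous}
for continuous time and in \cite{lss-ijrnc} for discrete time.
\end{enumerate}

Liu, Saberi and Stoorvogel gave scale-free linear protocols for discrete-time
double integrators in \cite{lss-april}. In \cite{lss} they obtained regulated
synchronization for a larger set of gains, an open triangle. The two papers use
the same method, and we know of no simpler earlier proof. A Lyapunov function
for the tracking error is combined with a second one for the estimation error,
which comes from a Lyapunov inequality for the whole network. A Schur
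complement argument selects a graph-dependent weight for which the cross term
between input and estimation error is dominated. LaSalle's principle then gives
convergence.

In this paper we prove Theorems 1 and 2 of \cite{lss}, for the same protocols,
gains and graphs, without these steps. Two observations replace them. First,
the cross term does not have to be dominated. The saturated input is bounded by
one and the estimation error is summable, so their product is summable. Hence
each coordinate of each agent can be studied by itself, with no parameter to
tune. Second, the state does not have to be bounded in advance. Once the
saturated input tends to zero, two consecutive inputs determine the state up to
a vanishing error. It remains to show that a scalar input is square summable,
and this follows from one linear identity, \eqref{key} below. The same lemma
serves both types of coupling.

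Multiplying a loop equation by the output of the nonlinearity and summing is
the classical device behind Popov-type criteria; see
\cite{jury-lee,oshea-younis} for discrete time and \cite{coughlan-logemann} for
loops with an integrator. The two quantities that telescope in our sum already
occur within the Lyapunov function of \cite{lss}, as Remark~\ref{rem-credit}
explains. Our contribution is the shorter argument. It uses no result of the
works cited.

\subsection*{Graphs and notation}
A weighted directed graph on the nodes $1,\ldots,N$ is given by numbers
$a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that an edge leads from
$j$ to $i$. A \emph{path} is a sequence of one or more nodes with an edge from
each to the next. We write $d_{\rm in}(i)=\sum_j a_{ij}$ for the in-degree and
$L=\diag\{d_{\rm in}(i)\}-[a_{ij}]$ for the Laplacian.

We abbreviate $x(t)$ and $x(t+1)$ to $x$ and $x^+$. A matrix $G$ is \emph{Schur
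stable} if its eigenvalues have modulus less than one. Every solution of
$x^+=Gx$ then decays geometrically, so it is absolutely summable.

\section{System description and problem formulation}

We recall the setting of \cite{lss}. The agents are
\begin{equation}\label{agents}
x_i^+=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\quad i=1,\ldots,N,
\end{equation}
with $x_i\in\R^{2n}$, $u_i\in\R^n$ and
\[
A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad
B=\begin{pmatrix}0\\I\end{pmatrix}.
\]
Full-state coupling means $C=I$, and partial-state coupling means
$C=\begin{pmatrix}I&0\end{pmatrix}$. The map $\sigma$ applies
$\sat(u)=\sgn(u)\min(1,|u|)$ to each coordinate. The reference comes from the
exosystem
\begin{equation}\label{exo}
x_r^+=Ax_r,\qquad y_r=Cx_r,
\end{equation}
and $\tilde x_i=x_i-x_r$ is the tracking error.

Only the agents in a nonempty set $\mathcal S$ measure $y_i-y_r$. Let
$\iota_i=1$ for $i\in\mathcal S$ and $\iota_i=0$ otherwise. Agent $i$ knows
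$\iota_i$ and a bound $\bar D_{\rm in}(i)\ge d_{\rm in}(i)$. With
$c_i=1/(2+\bar D_{\rm in}(i))$, it receives
\begin{equation}\label{signals}
\begin{aligned}
\bar\zeta_i&=c_i\Big(\sum_{j}a_{ij}(y_i-y_j)+\iota_i(y_i-y_r)\Big),\\
\hat\zeta_i&=c_i\sum_{j}a_{ij}(\xi_i-\xi_j),
\end{aligned}
\end{equation}
where $\xi_j$ is the variable transmitted by the protocol of agent $j$. Put
\[
M=[m_{ij}]=\diag\{c_i\}\big(L+\diag\{\iota_i\}\big),\quad \bar D=I_N-M.
\]
Then \eqref{signals} reads
\begin{equation}\label{signalsM}
\bar\zeta_i=C\sum_j m_{ij}\tilde x_j,\qquad
\hat\zeta_i+c_i\iota_i\xi_i=\sum_j m_{ij}\xi_j .
\end{equation}

\begin{definition}
The set $\mathbb G^N_{\mathcal S}$ consists of the graphs on $N$ nodes in which
each node can be reached by a path that starts in $\mathcal S$. Equivalently,
each node lies in a directed tree rooted in $\mathcal S$.
\end{definition}

\begin{problem}\label{prob}
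Using only $(A,B,C)$ and the local numbers $c_i,\iota_i$, find a protocol
\begin{align*}
x_{c,i}^+&=A_{c,i}x_{c,i}+B_{c,i}\sigma(u_i)
+C_{c,i}\bar\zeta_i+D_{c,i}\hat\zeta_i,\\
u_i&=K_{c,i}x_{c,i},\qquad \xi_i=H_{c,i}x_{c,i}+G_{c,i}\sigma(u_i)
\end{align*}
that achieves \textbf{scalable global regulated state synchronization}. This
means that $\tilde x_i(t)\to0$ for all $i$, for every $N$, every graph in
$\mathbb G^N_{\mathcal S}$, and all initial states of the agents, the exosystem
and the protocols.
\end{problem}

\begin{remark}
Three conventions are made explicit here. The factor $c_i$ multiplies both
terms of $\bar\zeta_i$, as it does in the Laplacian form of this signal and in
the proofs of \cite{lss}. The observer matrix $A-FC$ below is Schur stable, as
is assumed in the proof there. Finally, the term $G_{c,i}\sigma(u_i)$ is
included because the partial-state protocol of \cite{lss} transmits
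$\sigma(u_i)$; Remark~\ref{rem-G} shows that it can be dispensed with.
\end{remark}

\section{Scale-free protocol analysis}

\subsection{Full-state coupling case ($C=I$)}
The first protocol of \cite{lss} is the following.
\begin{tcolorbox}[breakable,colback=white]
Agent $i$ transmits $\xi_i=\chi_i$ and runs
\begin{equation}\label{prot1}
\begin{aligned}
\chi_i^+&=A\chi_i+B\sigma(u_i)
+A(\bar\zeta_i-\hat\zeta_i-c_i\iota_i\chi_i),\\
u_i&=-K\chi_i .
\end{aligned}
\end{equation}
Here $K=\begin{pmatrix}k_1I&k_2I\end{pmatrix}$, with
\begin{equation}\label{gains}
\begin{gathered}
0<k_1<2,\qquad k_2>0,\\
(4+k_1-2k_2)(3k_1-2k_2)<0 .
\end{gathered}
\end{equation}
\end{tcolorbox}

Condition \eqref{gains} describes the open triangle with vertices $(0,0)$,
$(0,2)$ and $(2,3)$. Set
\[
\alpha=1-\tfrac{k_1}{2},\qquad \beta=1+k_1-k_2 .
\]
The product in \eqref{gains} equals $4(\beta+\alpha)(\beta-\alpha)$, and
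$\alpha>0$. So \eqref{gains} gives $k_1>0$ and $|\beta|<\alpha$, which is all
that we use.

\begin{theorem}[{\cite[Theorem 1]{lss}}]\label{thm1}
Let the agents \eqref{agents} and the exosystem \eqref{exo} have $C=I$ and
communicate through \eqref{signals}. If $k_1,k_2$ satisfy \eqref{gains}, then
protocol \eqref{prot1} solves Problem~\ref{prob}. That is,
$x_i(t)-x_r(t)\to0$ for all $i$, for every $N$, every graph in
$\mathbb G^N_{\mathcal S}$ and all initial conditions.
\end{theorem}

The proof rests on two lemmas. The first contains the whole nonlinear part of
the argument.

\begin{lemma}\label{lem-scalar}
Let $k_1>0$ and $|\beta|<\alpha$. Suppose that real sequences indexed by
$t\ge0$ satisfy
\begin{equation}\label{loop}
\begin{gathered}
p_{t+1}=p_t+v_t,\qquad v_{t+1}=v_t+\sat(u_t),\\
u_t=-k_1p_t-k_2v_t+d_t,
\end{gathered}
\end{equation}
with $\sum_t|d_t|<\infty$. Then $p_t\to0$ and $v_t\to0$.
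\end{lemma}

\begin{proof}
Write $s_t=\sat(u_t)$, $w_t=u_t-s_t$ and $\delta_t=d_t-d_{t-1}$. For $t\ge1$,
\eqref{loop} gives
\begin{align}
w_t-w_{t-1}&=-k_1v_{t-1}+(1-k_2)s_{t-1}-s_t+\delta_t,\label{dw}\\
\tfrac{k_1}{2}(v_{t+1}+v_t)&=k_1v_{t-1}+k_1s_{t-1}+\tfrac{k_1}{2}s_t .\notag
\end{align}
Adding the two lines,
\begin{equation}\label{key}
w_t-w_{t-1}+\tfrac{k_1}{2}(v_{t+1}+v_t)
=-\alpha s_t+\beta s_{t-1}+\delta_t .
\end{equation}
Multiply \eqref{key} by $s_t=v_{t+1}-v_t$. We have $|s_t|\le1$, and
$s_tw_t=|w_t|$ because $s_t=\sgn(w_t)$ whenever $w_t\ne0$. Therefore
\begin{multline*}
|w_t|-|w_{t-1}|+\tfrac{k_1}{2}(v_{t+1}^2-v_t^2)\\
\le-\alpha s_t^2+\tfrac{|\beta|}{2}(s_t^2+s_{t-1}^2)+|\delta_t| .
\end{multline*}
Sum over $t=1,\ldots,T$. The left side telescopes to at least
$-|w_0|-\frac{k_1}{2}v_1^2$, so
\begin{equation}\label{bound}
(\alpha-|\beta|)\sum_{t=1}^{T}s_t^2
\le|w_0|+\tfrac{k_1}{2}v_1^2+\tfrac{|\beta|}{2}+2\sum_{t\ge0}|d_t| .
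\end{equation}
The right side does not depend on $T$, hence $s_t\to0$. For large $t$ we then
have $|s_t|<1$, so $w_t=0$ and $u_t=s_t\to0$. Now \eqref{dw} gives $v_t\to0$,
and $k_1p_t=d_t-u_t-k_2v_t\to0$.
\end{proof}

The second lemma is a standard fact about substochastic matrices. It is quoted
from earlier work in \cite{lss}, and we include the usual proof.

\begin{lemma}\label{lem-graph}
For every graph in $\mathbb G^N_{\mathcal S}$, the matrices $\bar D$ and
$\bar D\otimes A$ are Schur stable.
\end{lemma}

\begin{proof}
The off-diagonal entries of $\bar D$ are $c_ia_{ij}\ge0$, its diagonal entries
are $1-c_i(d_{\rm in}(i)+\iota_i)>0$, and row $i$ sums to $1-c_i\iota_i$.
Suppose that $\bar Dz=\lambda z$ with $|\lambda|\ge1$ and $\max_j|z_j|=1$. At
any node with $|z_i|=1$,
\[
1\le|\lambda z_i|\le\sum_j\bar D_{ij}|z_j|\le1-c_i\iota_i .
\]
Thus $i\notin\mathcal S$, and $|z_j|=1$ whenever $a_{ij}>0$. Repeating this
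backwards along a path from $\mathcal S$ to $i$ shows that the first node of
the path is not in $\mathcal S$, a contradiction. So $\bar D$ is Schur stable.
Since $1$ is the only eigenvalue of $A$, every eigenvalue of $\bar D\otimes A$
is an eigenvalue of $\bar D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
As in \cite{lss}, let $e_i=\tilde x_i-\chi_i$, and stack these vectors into
$e$. Then
\begin{equation}\label{agentloop}
\tilde x_i^+=A\tilde x_i+B\sigma(u_i),\qquad u_i=-K\tilde x_i+Ke_i .
\end{equation}
By \eqref{signalsM}, the protocol is
$\chi_i^+=A\chi_i+B\sigma(u_i)+A\sum_jm_{ij}e_j$. Subtracting this from
\eqref{agentloop} gives $e^+=(\bar D\otimes A)e$, so $e$ is absolutely summable
by Lemma~\ref{lem-graph}.

For each $i$, system \eqref{agentloop} consists of $n$ loops of the form
\eqref{loop}. In loop $l$, the variables $p$ and $v$ are entries $l$ and $n+l$
of $\tilde x_i$, and $d$ is entry $l$ of $Ke_i$. Lemma~\ref{lem-scalar} gives
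$\tilde x_i\to0$.
\end{proof}

\begin{remark}\label{rem-credit}
For one loop, the function $V_1$ of \cite{lss} can be rearranged as
$2|w_t|+k_1v_{t+1}^2+\alpha s_t^2$, and the estimate
$s_tw_{t-1}\le|w_{t-1}|$ is the scalar content of \cite[Lemma 1]{lss}. The
underlying energy balance is therefore the same in the two proofs. The second
Lyapunov function, the weight, the Schur complement and the invariance argument
have no counterpart here.
\end{remark}

\subsection{Partial-state coupling case ($C=(I\;\;0)$)}
The second protocol of \cite{lss} adds an observer.
\begin{tcolorbox}[breakable,colback=white]
Agent $i$ transmits $\xi_{i1}=\chi_i$ and $\xi_{i2}=\sigma(u_i)$. With
$\hat\zeta_{i1},\hat\zeta_{i2}$ the corresponding parts of $\hat\zeta_i$, it
runs
\begin{equation}\label{prot2}
\begin{aligned}
\hat x_i^+&=(A-FC)\hat x_i+F\bar\zeta_i\\
&\qquad+B\big(\hat\zeta_{i2}+c_i\iota_i\sigma(u_i)\big),\\
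\chi_i^+&=A\chi_i+B\sigma(u_i)\\
&\qquad+A(\hat x_i-\hat\zeta_{i1}-c_i\iota_i\chi_i),\\
u_i&=-K\chi_i .
\end{aligned}
\end{equation}
The gain $K$ is as before, and $F$ makes $A-FC$ Schur stable.
\end{tcolorbox}

Such an $F$ exists: $F=\begin{pmatrix}2I&I\end{pmatrix}^{\mathsf T}$ gives
$(A-FC)^2=0$.

\begin{theorem}[{\cite[Theorem 2]{lss}}]\label{thm2}
Let the agents \eqref{agents} and the exosystem \eqref{exo} have
$C=\begin{pmatrix}I&0\end{pmatrix}$ and communicate through \eqref{signals}. If
$k_1,k_2$ satisfy \eqref{gains} and $A-FC$ is Schur stable, then protocol
\eqref{prot2} solves Problem~\ref{prob}. That is, $x_i(t)-x_r(t)\to0$ for all
$i$, for every $N$, every graph in $\mathbb G^N_{\mathcal S}$ and all initial
conditions.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm2}]
Keep $e_i=\tilde x_i-\chi_i$, so that \eqref{agentloop} still holds. Following
\cite{lss}, put $z_i=\sum_jm_{ij}\tilde x_j$ and $\bar e_i=z_i-\hat x_i$. By
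\eqref{signalsM},
\begin{align*}
z_i^+&=Az_i+B\textstyle\sum_jm_{ij}\sigma(u_j),\\
\hat x_i^+&=A\hat x_i+B\textstyle\sum_jm_{ij}\sigma(u_j)+FC\bar e_i,\\
\chi_i^+&=A\chi_i+B\sigma(u_i)+A\textstyle\sum_jm_{ij}e_j-A\bar e_i .
\end{align*}
Hence
\[
\begin{pmatrix}e\\ \bar e\end{pmatrix}^{\!+}
=\begin{pmatrix}\bar D\otimes A&I_N\otimes A\\0&I_N\otimes(A-FC)\end{pmatrix}
\begin{pmatrix}e\\ \bar e\end{pmatrix}.
\]
Both diagonal blocks are Schur stable, so $e$ is absolutely summable. Applying
Lemma~\ref{lem-scalar} to the $n$ loops of \eqref{agentloop} gives
$\tilde x_i\to0$ for every $i$.
\end{proof}

Both theorems are now proved. The following remarks are complements.

\begin{remark}\label{rem-G}
Problem~\ref{prob} is also solvable with $G_{c,i}=0$. In \eqref{prot2}, replace
the state $\hat x_i$ by two states
\[
q_i^+=(A-FC)q_i+B\sigma(u_i),\quad r_i^+=(A-FC)r_i+F\bar\zeta_i,
\]
and transmit $\xi_{i2}=q_i$. Define
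$\hat x_i=r_i+\hat\zeta_{i2}+c_i\iota_iq_i=r_i+\sum_jm_{ij}q_j$. This signal
obeys the recursion for $\hat x_i$ in the last proof, which therefore applies
unchanged.
\end{remark}

\begin{remark}
The proof in \cite{lss} also asserts Lyapunov stability of the error system,
and this is not lost. Near the origin the error system is linear and block
triangular, with diagonal blocks $A-BK$, $\bar D\otimes A$ and, for
\eqref{prot2}, $A-FC$. The eigenvalues of $A-BK$ are the roots of
$f(\lambda)=\lambda^2+(k_2-2)\lambda+\beta$. They lie in the open unit disk
because $|\beta|<1$, $f(1)=k_1>0$ and $f(-1)=2(\alpha+\beta)>0$. So the origin
is locally exponentially stable as well as globally attractive.
\end{remark}

\begin{remark}\label{rem-edge}
Lemma~\ref{lem-scalar}, and with it both theorems, also holds on the edge
$k_2=\frac32k_1$, $0<k_1<2$, which \eqref{gains} excludes. There
$\beta=\alpha>0$, and
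\[
-\alpha s_t^2+\beta s_ts_{t-1}
=-\tfrac{\alpha}{2}(s_t-s_{t-1})^2-\tfrac{\alpha}{2}(s_t^2-s_{t-1}^2).
\]
Multiplying \eqref{key} by $s_t$ and summing now shows that
$\frac{k_1}{2}v_{T+1}^2+\frac{\alpha}{2}\sum_{t=1}^T(s_t-s_{t-1})^2$ is at most
the right side of \eqref{bound}. Thus $v$ is bounded and $s_t-s_{t-1}\to0$. For
each fixed integer $\tau\ge1$ it follows that
$\tau s_t-(v_{t+\tau}-v_t)\to0$, so $\limsup|s_t|\le2\sup_t|v_t|/\tau$. Hence
$s_t\to0$, and the proof of the lemma ends as before.
\end{remark}

\section{Numerical examples}
The following computations are exact. Take $n=1$, protocol \eqref{prot1} and
$\chi_i(0)=\tilde x_i(0)$. Then $e\equiv0$ on every graph, and each
$\tilde x_i=(p,v)$ follows \eqref{loop} with $d=0$.

\subsection*{Case I: gains inside the triangle}
Let $(k_1,k_2)=(1,2)$, one of the pairs simulated in \cite{lss}. Here
$\alpha=\frac12$ and $\beta=0$. The trajectory from $(5,0)$ is
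\[
\begin{array}{c|rrrrrrrr}
t  &0&1&2&3&4&5&6&7\\\hline
p_t&5&5&4&2&0&-1&-1&0\\
v_t&0&-1&-2&-2&-1&0&1&0\\
u_t&-5&-3&0&2&2&1&-1&0
\end{array}
\]
Since $|w_0|=4$ and $v_1=-1$, estimate \eqref{bound} gives
$\sum_{t\ge1}s_t^2\le9$. The true value is $5$.

\subsection*{Case II: gains on the upper edge}
Let $k_2=2+\frac{k_1}{2}$ with $0<k_1<2$, so that $\beta=-\alpha$. At
$(p,v)=(\frac14,-\frac12)$ the input is $u=1$, and the next state is
$(-\frac14,\frac12)$. By symmetry the trajectory has period two, and
synchronization fails. In contrast with the edge in Remark~\ref{rem-edge}, this
edge cannot be added to \eqref{gains}.

\end{document}
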